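\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Normal}{N}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\mathrm{e}}
\numberwithin{equation}{section}

\begin{document}
\title{Bounding the Estimation Error of a Principal Component with One Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small Principal component analysis estimates the eigenvectors of a population covariance by those of a
sample covariance. Hauser, Lember, Matzinger and Kangro bounded the number of Gaussian samples needed to
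recover one such eigenvector to a prescribed accuracy. We give a short proof of their theorem, with the
same constants. Pairing the eigenvector equation with a suitable test vector makes the sample eigenvalue
cancel, so that no matrix has to be inverted and no eigenvalue has to be located beforehand. The proof
also removes the conditioning and the dimension factor from the probability bound.}
\end{abstract}

\section{Introduction}

Let $X$ be a random row vector that records $p\geq 2$ features of a population, for instance asset returns
or gene expression levels, and suppose that $X\sim\Normal(0,\Sigma)$. Principal component analysis looks
for structure in the eigenvectors of $\Sigma$. Since $\Sigma$ is unknown, it uses the eigenvectors of
\[
\widehat\Sigma=\frac1n\sum_{k=1}^n\bigl[X^{(k)}\bigr]^{\mathrm T}X^{(k)},
\]
where $X^{(1)},\dots,X^{(n)}$ are independent copies of $X$. One would like to know how large $n$ must be
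before a given eigenvector of $\widehat\Sigma$ can be trusted.

We choose orthonormal coordinates in which $\Sigma=\Diag(\lambda_1,\dots,\lambda_p)$ with
$\lambda_1\geq\dots\geq\lambda_p\geq0$, and write $\mu_1,\dots,\mu_p$ for the coordinate vectors. Fix an
index $i$ for which $\lambda_i$ is simple, that is, $\gap_i:=\min_{j\neq i}|\lambda_j-\lambda_i|>0$. Let
$\widehat\lambda_i$ be the $i$-th largest eigenvalue of $\widehat\Sigma$, let $\eta_i$ be a corresponding
eigenvector, and let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $\mu_i$ and $\eta_i$.
The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

Koltchinskii \& Lounici \cite[Corollary 2]{KL} showed that there is a universal constant $C_1$ with the
following property. If $\widehat\Gamma$ is formed as above from $n$ independent $\Normal(0,\Gamma)$ vectors
in $\mathbb R^p$, and if $t\geq1$ and $n\geq\max(p,t)$, then
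\begin{equation}\label{KL}
\Prob\left[\|\widehat\Gamma-\Gamma\|^2\leq
\frac{C_1^2\,\|\Gamma\|}{n}\max\bigl(\|\Gamma\|\,t,\ \tr\Gamma\bigr)\right]\geq1-\e^{-t}.
\end{equation}
Taking $\Gamma=\Sigma$ and using the inequality $\sin\theta\leq2\|\widehat\Sigma-\Sigma\|/\gap_i$ of Yu,
Wang \& Samworth \cite{YWS}, one obtains a sufficient sample size that grows at least like
$(\lambda_1/\gap_i)^2$. This is wasteful when $\lambda_i\ll\lambda_1$. Hauser, Lember, Matzinger \& Kangro
\cite{HLMK} replaced it by
\[
\Psi(q,t,i):=16C_1^2\max\left(1+\frac{\lambda_i}{\gap_i},\,\frac{2\lambda_i}{q^2\gap_i}\right)
\max\left(\Bigl(1+\frac{\lambda_i}{\gap_i}\Bigr)t,\,
\frac32\sum_{j\neq i}\frac{\lambda_j}{|\lambda_j-\lambda_i|}\right),
\]
where $q$ is the desired accuracy. Their result involves a random index
$i^*\in\arg\min_k|\lambda_k-\widehat\lambda_i|$, and we set $\Psi(q,t,k)=\infty$ if $\lambda_k$ is
repeated. Inequality \eqref{conditional} below is their main theorem \cite[Theorem 1.1]{HLMK}.

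\begin{theorem}\label{main}
Let $q\in(0,1)$, $t\geq1$ and $n\geq\max(t,p,\Psi(q,t,i))$. Then
\begin{equation}\label{unconditional}
\Prob\bigl[\tan\theta\leq q/2\ \text{ and }\ i^*=i\bigr]\geq1-\e^{-t}.
\end{equation}
In particular,
\begin{equation}\label{conditional}
\Prob\bigl[\sin\theta\leq q\;\big|\;n\geq\Psi(q,t,i^*)\bigr]\geq
1-\frac{p\,\e^{-t}}{\Prob[n\geq\Psi(q,t,i^*)]}.
\end{equation}
\end{theorem}

The proof takes one deterministic lemma and one application of \eqref{KL}, the inequality that defines the
constant in the statement. No other result from the literature is used. The computation in \cite{HLMK}
estimates the angle between $\eta_i$ and $\mu_{i^*}$, which is $\theta$ when $i^*=i$. By
\eqref{unconditional}, the bound \eqref{conditional} holds for either angle. Moreover, the
spectrum-dependent factor $M$ by which the sample size is enlarged in \cite{HLMK}, in order to undo the
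conditioning, can be taken to be $1$.

\begin{example}
Let $\lambda_j=2^{-j}$ and $i<p$. Then $\lambda_i/\gap_i=2$, and the sum in $\Psi$ is at most $i+3$. Thus
\eqref{unconditional} holds once $n\geq\max(p,t)$ and $n\geq96C_1^2q^{-2}\max(2t,i+3)$. The estimate
through $\|\widehat\Sigma-\Sigma\|$ asks for $n$ of order $4^it/q^2$.
\end{example}

The shortest earlier route to such a theorem that we know of goes through the work of Wahl \cite{W}. It
has two quantitative stages. First, $\widehat\lambda_i$ is separated from the $\lambda_j$ with $j\neq i$
\cite[Lemma 2]{W}. This uses a criterion of Jirak \& Wahl \cite[Proposition 1]{JW}, which is obtained from
the min-max principle and a lemma of Rei\ss\ \& Wahl \cite{RW}. Second, the eigenvector equation is divided
by $\widehat\lambda_i-\lambda_j$ and a contraction estimate is applied \cite[Lemma 5]{W}. Together with
\eqref{KL}, these lemmas already give unconditional bounds of the type \eqref{unconditional}; see
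\cite{BP,SW} for recent extensions of the method. The contribution of the present paper is therefore its
proof, which needs neither the separation estimate nor the division.

\section{Outline of the Proof}

Write $E=\widehat\Sigma-\Sigma$, $\mu=\mu_i$ and $g=\gap_i$. Following \cite{HLMK}, and as in \cite{W}, we
measure $E$ against the distances from $\lambda_i$ to the other eigenvalues. For a parameter $h\in[0,g]$,
put
\begin{equation}\label{weights}
H=\Diag(h_1,\dots,h_p),\qquad h_i=h,\qquad h_j=|\lambda_j-\lambda_i|\quad(j\neq i),
\end{equation}
and $\|x\|_H=\|H^{1/2}x\|$. Applying \eqref{KL} to rescaled data will give, with a small $\delta$,
\begin{equation}\label{form}
|\langle x,Ey\rangle|\leq\delta\,\|x\|_H\|y\|_H\qquad(x,y\in\mathbb R^p).
\end{equation}

The difficulty in passing from \eqref{form} to a bound on $\theta$ is the random number
$\widehat\lambda_i$ in the equation $(\Sigma+E)\eta=\widehat\lambda_i\eta$. It is the reason for the
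separation estimate in \cite{W}. In \cite{HLMK} it enters the terms of a Neumann series, and this leads to
random weights, to the index $i^*$ and to a union bound over the $p$ values of $i^*$.

We make $\widehat\lambda_i$ disappear by pairing the equation with a vector orthogonal to $\eta$. If
$\eta=\mu+v$ with $v\perp\mu$, our choice is
\begin{equation}\label{test}
z=Jv-\langle Jv,v\rangle\,\mu,\qquad J=\Diag\bigl(\sign(\lambda_j-\lambda_i)\bigr)_{j=1}^p.
\end{equation}
The first term turns the indefinite matrix $\Sigma-\lambda_iI$ into its absolute value, and the second
makes $z$ orthogonal to $\eta$. What is left of the equation is
$\|v\|_H^2=-\langle z,E\eta\rangle$. By \eqref{form}, any eigenvector at an angle of at most $\pi/4$ from
$\mu$ then satisfies the desired bound, and none lies at the angle $\pi/4$ itself. So the $i$-th
eigenvector cannot leave this cone as the perturbation grows from $0$ to $E$.

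\begin{example}
For $p=2$, $i=1$ and $\eta=(1,s)$ with $s\neq0$, we have $z=(s^2,-s)$, and the paired equation becomes
\[
(g+E_{11}-E_{22})\,s=(1-s^2)\,E_{12}.
\]
This is the familiar equation for the rotation that diagonalizes a symmetric $2\times2$ matrix. It contains
no sample eigenvalue, and it excludes $|s|=1$ as long as $|E_{11}|+|E_{22}|<g$.
\end{example}

The ingredients have precedents in the literature on the $\sin2\Theta$ and $\tan2\Theta$ theorems of Davis
\& Kahan \cite{DK}. Multiplication by a sign operator is used for off-diagonal perturbations in
\cite{MS,GKMV}. For the unweighted norm, the elimination of the perturbed spectrum through a Riccati
equation and the barrier at $\pi/4$ can be found in \cite[Proposition 3.3 and Lemma 2.7]{S}. The vector
\eqref{test} combines these ideas for an arbitrary simple eigenvalue under the weighted hypothesis
\eqref{form}.

\section{Technical Details}

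We first prove the deterministic estimate.

\begin{lemma}\label{cone}
Let $0\leq h\leq g$, and let $E$ be a symmetric matrix that satisfies \eqref{form} with
$0\leq\delta<1/2$. Then the $i$-th largest eigenvalue $\widehat\lambda_i$ of $\Sigma+E$, and the angle
$\theta$ between $\mu$ and any corresponding eigenvector, satisfy
\[
\tan\theta\leq2\delta\sqrt{h/g},\qquad|\widehat\lambda_i-\lambda_i|\leq\sqrt2\,\delta h.
\]
\end{lemma}

\begin{proof}
Let $\tau\in[0,1]$, and let $\eta$ be any eigenvector of $\Sigma+\tau E$ at an angle of at most $\pi/4$
from $\mu$. Scale it so that $\eta=\mu+v$ with $v\perp\mu$ and $\|v\|\leq1$, and put
$w=\|v\|_H^2\geq g\|v\|^2$. The vector $z$ in \eqref{test} is orthogonal to $\eta$, so
\begin{equation}\label{identity}
0=\langle z,(\Sigma-\lambda_iI+\tau E)\eta\rangle=w+\tau\langle z,E\eta\rangle.
\end{equation}
We have $\|z\|_H^2\leq w+h\|v\|^4\leq2w$ and $\|\eta\|_H^2=w+h$. Hence \eqref{form} gives
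$w^2\leq2\delta^2w(w+h)$, and since $2\delta^2<1/2$,
\begin{equation}\label{key}
g\|v\|^2\leq w\leq4\delta^2h.
\end{equation}
In particular $\|v\|<1$. Thus no eigenvector of $\Sigma+\tau E$ is at the angle $\pi/4$ from $\mu$.

Let $V_\tau$ be the eigenspace of the $i$-th largest eigenvalue of $\Sigma+\tau E$. Let $A$ (respectively
$B$) be the set of $\tau\in[0,1]$ for which $V_\tau$ contains a unit vector at an angle $\leq\pi/4$
(respectively $\geq\pi/4$) from $\mu$. These sets cover $[0,1]$. They are closed, because the eigenvalue is
continuous in $\tau$ and the unit sphere is compact. They are disjoint, because the lines in $V_\tau$ form
a connected set on which the angle is never $\pi/4$. Since $0\in A$ and $[0,1]$ is connected, $B$ is empty.

Therefore \eqref{key} applies to every eigenvector in $V_1$, which gives the bound on $\tan\theta=\|v\|$.
Finally, the $i$-th coordinate of the eigenvector equation yields
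$|\widehat\lambda_i-\lambda_i|=|\langle\mu,E\eta\rangle|\leq\delta\sqrt{h(w+h)}\leq\sqrt2\,\delta h$.
\end{proof}

It remains to choose $h$ and to estimate $\delta$.

\medskip
\begin{proof}[Proof of Theorem \ref{main}]
Put $m=1+\lambda_i/g$ and $h=\lambda_i/m<g$. Let $\Gamma=\Diag(\gamma_1,\dots,\gamma_p)$, where
\[
\gamma_i=m,\qquad
\gamma_j=\frac{\lambda_j}{|\lambda_j-\lambda_i|}\leq1+\frac{\lambda_i}{|\lambda_j-\lambda_i|}\leq m
\quad(j\neq i).
\]
With $H$ as in \eqref{weights} we have $\Sigma=H^{1/2}\Gamma H^{1/2}$. We may therefore realize the sample
as $X^{(k)}=Z^{(k)}H^{1/2}$ with independent $Z^{(k)}\sim\Normal(0,\Gamma)$. Then
$E=H^{1/2}(\widehat\Gamma-\Gamma)H^{1/2}$, so \eqref{form} holds with $\delta=\|\widehat\Gamma-\Gamma\|$.

Let $K=\max\bigl(mt,\frac32\sum_{j\neq i}\gamma_j\bigr)$. Then $\|\Gamma\|=m$, both $\|\Gamma\|t$ and
$\tr\Gamma$ are at most $2K$, and $\Psi(q,t,i)=16C_1^2mK\max\bigl(1,2h/(q^2g)\bigr)$. By \eqref{KL}, with
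probability at least $1-\e^{-t}$,
\[
\delta^2\leq\frac{2C_1^2mK}{n}\leq\frac{1}{8\max\bigl(1,2h/(q^2g)\bigr)}.
\]
On this event $\delta^2\leq1/8$ and $\delta^2h/g\leq q^2/16$. Lemma \ref{cone} gives $\tan\theta\leq q/2$
and $|\widehat\lambda_i-\lambda_i|\leq h/2<g/2$, and the latter forces $i^*=i$. This proves
\eqref{unconditional}.

The event in \eqref{unconditional} implies both $\sin\theta\leq q$ and $n\geq\Psi(q,t,i^*)$. So the
conditional probability in \eqref{conditional} is well defined and is at least $1-\e^{-t}$, which is at
least the right-hand side of \eqref{conditional}.
\end{proof}

\noindent\textbf{Remark.} Identity \eqref{identity} holds without the restriction $\|v\|\leq1$. If
$u=\|v\|>0$, then $h\leq w/u^2$, and so
\[
w^2\leq\delta^2(w+hu^4)(w+h)\leq\delta^2w^2(u+1/u)^2.
\]
Hence \eqref{form} implies $\sin2\varphi\leq2\delta$ for the angle $\varphi$ between $\mu$ and any
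eigenvector of $\Sigma+E$, the cases $\varphi=0$ and $\varphi=\pi/2$ being trivial. For $h=g$ one may always
take $\delta=\|E\|/g$. This recovers the classical $\sin2\theta$ bound for a simple eigenvalue, whose
constant is optimal \cite[Remark 2.9]{S}.

\end{document}
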